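\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xstar}{x^*}
\newcommand{\xhat}{\hat x_k}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Unif}{\operatorname{Unif}}

\begin{document}
\title{Confidence Bounds for Stochastic Approximation under Long-Range Dependent Noise: The Optimal Tail Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under independent heavy-tailed noise, clipping and medians give error bounds for stochastic approximation that depend only logarithmically on the failure probability. We show that no algorithm can do this under long-range dependence, and we determine what can be done instead. Let the noise be FARIMA$(0,c,0)$ with independent innovations of bounded $p^{\text{th}}$ moment, $1<p\le2$. The root of a strongly monotone operator can then be found to accuracy $k^{-\nu}$ in $k$ steps, where $\nu=1-1/p-c$. We prove that the minimax probability of an error $R$ times larger is of order $R^{-q}$, with $q=p(1+\nu/2)$. For finite-variance noise with autocovariance of order $h^{-\delta}$, this is $q=2+\delta/2$, and the lower bound holds even for stationary noise of known law. Clipping, medians and all other order-preserving methods are limited to the smaller exponent $p$. The exponent $q$ is attained, in every dimension, by a method that extrapolates the effect of a shock from the unobserved past.
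\end{abstract}

\section{Introduction}
Stochastic approximation (SA) locates the root $\xstar$ of an operator from noisy evaluations~\cite{RM}. Chandak, Yadav, \"Ozg\"ur and Bambos~\cite{CYOB} recently gave finite-time moment bounds for strongly monotone SA under two kinds of noise. For independent noise with a bounded $p^{\text{th}}$ moment, they proved $\EE\|x_k-\xstar\|^p=\mathcal{O}(k^{1-p})$. For long-range dependent (LRD) noise with autocovariance $\mathcal{O}(h^{-\delta})$, such as FARIMA noise, they proved $\EE\|x_k-\xstar\|^2=\mathcal{O}(k^{-\delta})$. They proposed algorithms with clipping or normalization as a next step.

These powers of $k$ are already those of estimating a mean~\cite{DLLO,Adenstedt}. What a modified algorithm can hope to improve is the \textbf{dependence on the confidence level}. At confidence $1-\alpha$, the two moment bounds cost factors $\alpha^{-1/p}$ and $\alpha^{-1/2}$. Under independent noise, clipping replaces such factors by powers of $\log(1/\alpha)$~\cite{GDG,Sadiev}.

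It is natural to expect the same for FARIMA noise, which is a known invertible filter applied to independent innovations. We show that this expectation is false. The factor $\alpha^{-1/2}$ can be improved, but only to $\alpha^{-2/(4+\delta)}$, and clipping does not achieve even that.

\subsection{Our Contributions}
We study FARIMA$(0,c,0)$ noise whose innovations have a bounded $p^{\text{th}}$ moment, so that the two features treated in~\cite{CYOB} may be present together. The natural error scale is $k^{-\nu}$, with $\nu=1-1/p-c$. We ask how small the probability of an error of $Rk^{-\nu}$ can be made.
\begin{itemize}
\item \textbf{Lower bound for all algorithms:} The probability is at least of order $R^{-q}$, where $q=p(1+\nu/2)$ (Theorem~\ref{thm:lower}). For $p=2$, the hard noise is stationary, satisfies the LRD assumption of~\cite{CYOB}, and has a law known to the algorithm. A polynomial lower bound also holds for fixed Student-$t$ innovations, whatever their number of moments.
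\item \textbf{Lower bound for clipping:} For clipped SA, and for every other order-preserving algorithm, the probability is at least of order $R^{-p}$. The same bound holds for all algorithms if the filter coefficients are changed by bounded factors (Theorem~\ref{thm:order}).
\item \textbf{Matching upper bound:} One algorithm achieves $\mathcal{O}(R^{-q})$ for all $R$ simultaneously, with no logarithmic loss and no dependence on the dimension (Theorem~\ref{thm:upper}).
\end{itemize}
Thus moments of the error can be controlled at the natural scale below order $q$, and not above it.

\subsection{Related Work}
Asymptotic convergence of SA under heavy-tailed and LRD noise was established in~\cite{AB}, and finite-time moment bounds in~\cite{CYOB}. Tails of SA under heavy-tailed Markovian noise are studied in~\cite{AMZ}. For independent data, logarithmic dependence on the confidence is well understood, both in mean estimation~\cite{NY,DLLO,LM} and in optimization and variational inequalities~\cite{GDG,Sadiev}. Plain stochastic gradient descent (SGD) has polynomial tails there~\cite{Sadiev}, but a change of algorithm removes them. Robust mean estimation also extends to linear processes with geometrically decaying coefficients~\cite{LZ}.

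The closest results concern particular statistics of linear processes with polynomially decaying coefficients. Chen and Wu~\cite{CW} showed that even sums of bounded functions of such a process can have polynomial tails. Wang and Samorodnitsky~\cite{WS} studied how a single innovation produces large deviations of long-memory moving averages. Koul and Surgailis~\cite{KS} showed that M-estimators agree to first order with least squares under long memory. Theorem~\ref{thm:order} is a short extension of this single-innovation mechanism. These works leave open whether some other estimator could recognize the large innovation and remove it. Theorems~\ref{thm:lower} and~\ref{thm:upper} answer that question, and we know of no earlier result that does.

We use two-point testing at small error probabilities, as in~\cite{DLLO,MVS}. Our estimator combines a version of Aitken's extrapolation~\cite{Aitken} with the metric median of~\cite{NY,HS}.

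\subsection{Outline and Notation}
Section~\ref{sec:form} sets up the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:outline} describes the constructions through four lemmas. Section~\ref{sec:app} treats SGD and gradient play, and Section~\ref{sec:conc} lists open questions. Complete proofs are in the appendices.

Norms are Euclidean. Unless stated otherwise, $C$ is a positive constant that depends only on $p$ and $c$ and may change between occurrences. The same applies to the constants in $\mathcal{O}(\cdot)$ and $\asymp$, where $f\asymp g$ means $g/C\le f\le Cg$.

\section{Problem Formulation}\label{sec:form}
We keep the operator class of~\cite{CYOB}.
\begin{assumption}\label{as:F}
For some $0<\mu\le L$ and all $x,x'\in\RR^d$, the map $F:\RR^d\to\RR^d$ satisfies
$$\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2,\qquad \|F(x)-F(x')\|\le L\|x-x'\|.$$
\end{assumption}
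Let $\xstar$ be the unique root, and let $\kappa=L/\mu$. At each time $t=1,\dots,k$, an \emph{algorithm} chooses a point $x_t$ and observes
$$y_t=F(x_t)+\eta_t.$$
It then outputs $\xhat$. Its choices may be any measurable functions of the earlier observations and of a random seed independent of the noise. Standard SA is the rule $x_{t+1}=x_t-\beta_ty_t$.

All our lower bounds use the scalar operators
\begin{equation}\label{eq:family}
F(x)=\mu x+\theta,\qquad \xstar=-\theta/\mu,
\end{equation}
which can be placed in the first coordinate of $\RR^d$. Here $y_t=\mu x_t+z_t$ with $z_t=\theta+\eta_t$. Hence the output is a function of the seed and of $z=(z_1,\dots,z_k)$.

\section{Noise Model and Results}\label{sec:results}
\subsection{FARIMA Noise with Heavy-Tailed Innovations}
Fix $1<p\le2$ and $0<c<1-1/p$. For real $h\ge0$, let
$$\psi(h)=\frac{\Gamma(h+c)}{\Gamma(c)\Gamma(h+1)},\qquad\text{so that}\qquad\sum_{h=0}^\infty\psi(h)v^h=(1-v)^{-c}.$$
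\begin{assumption}[\textbf{FARIMA$(0,c,0)$ noise}]\label{as:noise}
The noise is $\eta_t=\sum_{i\le t}\psi(t-i)\eps_i$. The innovations $\{\eps_i\}_{i\in\mathbb{Z}}$ are independent, with $\EE\eps_i=0$ and $\EE\|\eps_i\|^p\le\sigma^p$.
\end{assumption}
The condition $c<1-1/p$ makes the series converge in $L^p$. Define
$$\nu=1-\frac1p-c\in\Big(0,\frac12\Big),\qquad q=p\Big(1+\frac\nu2\Big).$$
If $p=2$ and the innovations are i.i.d.\ with variance $\sigma^2$, the noise is strictly stationary. Its autocovariance is then of order $\sigma^2(1+h)^{-\delta}$ with $\delta=1-2c$~\cite{PT}, so \cite[Theorem~3]{CYOB} applies. In this case $\nu=\delta/2$ and $q=2+\delta/2$.

For a given algorithm, operator and noise law, write
$$P_k(R)=\PP\left(\|\xhat-\xstar\|\ge \frac{R\sigma}{\mu k^{\nu}}\right).$$

\subsection{Lower Bound for All Algorithms}
\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $R\ge1$. For every algorithm, each of the following holds for an operator \eqref{eq:family} with $\theta\in\{0,2R\sigma k^{-\nu}\}$.
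\begin{enumerate}
\item[a)] There is a noise satisfying Assumption~\ref{as:noise} for which $P_k(R)\ge R^{-q}/C$.
\item[b)] If $p=2$, the bound in a) holds for i.i.d.\ innovations of variance $\sigma^2$. Their law is a mixture of two centered Gaussians and depends only on $c,\sigma,k,R$.
\item[c)] If $p=2$ and the innovations are i.i.d.\ Student-$t$ with $m>2$ degrees of freedom, scaled to variance $\sigma^2$, then
$$P_k(R)\ge \frac{1}{C_m}\,k^{1-m/2}\,R^{-((3-c)m-1)/2},$$
where $C_m$ depends only on $c$ and $m$.
\end{enumerate}
\end{theorem}
In b) and c) the noise law does not depend on the algorithm or on $\theta$, so it may be disclosed. By a), an error bound valid with probability $1-\alpha$ must carry a factor of order $\alpha^{-1/q}$. By c), a polynomial loss occurs for one fixed noise law as soon as $\alpha=k^{-A}$ with $A>m/2-1$.

\subsection{Lower Bound for Clipping and Medians}
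Call an algorithm \emph{order-preserving} if, on the family \eqref{eq:family} and for each seed, its output is a nonincreasing function of every $z_t$. An example is
$$x_{t+1}=x_t-\beta_t\mathcal{T}_t(y_t),$$
where $\mathcal{T}_t$ is nondecreasing and $\beta_t\mu\operatorname{Lip}(\mathcal{T}_t)\le1$. Indeed, this update is nondecreasing in $x_t$ and nonincreasing in $z_t$. The example covers plain SA, clipping with any schedule of thresholds, and smoothed normalization. Mini-batch steps that use a trimmed mean or a median of means, with $\beta_t\mu\le1$, are also order-preserving. The property survives projection onto an interval and averaging of the iterates.

\begin{theorem}\label{thm:order}
Let $k\ge1$ and $R\ge1$. Suppose that either
\begin{enumerate}
\item[a)] the algorithm is order-preserving, or
\item[b)] the algorithm is arbitrary, and for $h\ge1$ the coefficient $\psi(h)$ in Assumption~\ref{as:noise} is replaced by $\tilde\psi(h)=\psi(2^{\lfloor\log_2h\rfloor})\in[\psi(h),3\psi(h)]$.
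\end{enumerate}
Then $P_k(R)\ge R^{-p}/C$ for some $\theta\in\{0,2R\sigma k^{-\nu}\}$ and some i.i.d.\ symmetric innovations with $\EE|\eps_i|^p=\sigma^p$.
\end{theorem}
For $p=2$, this is the tail that Chebyshev's inequality gives from \cite[Theorem~3]{CYOB}. So clipping does not improve that tail, and no algorithm improves it using only the decay rate of the filter.

\subsection{Matching Upper Bound}
\begin{theorem}\label{thm:upper}
There is an algorithm, depending on $p,c,\sigma,\mu,L,k$ and a starting point $x_0$, such that under Assumptions~\ref{as:F} and~\ref{as:noise}, for all $R>0$,
$$\PP\left(\|\xhat-\xstar\|>\frac{C\kappa^2\|x_0-\xstar\|}{k}+\frac{R\kappa^{2\nu}\sigma}{\mu k^\nu}\right)\le CR^{-q}.$$
An order-preserving algorithm satisfies the same bound with $p$ in place of $q$, for both filters $\psi$ and $\tilde\psi$.
\end{theorem}
Thus both exponents, $q$ and $p$, are sharp. We have not optimized the dependence on $\kappa$.

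\begin{corollary}\label{cor}
Fix $B>0$. Take infima over all algorithms, and suprema over all instances that satisfy Assumptions~\ref{as:F} and~\ref{as:noise} and have $\|\xstar\|\le B$. For all sufficiently large $k$,
\begin{align*}
\inf\sup P_k(R)&\asymp R^{-q}&&\text{for } 1\le R\le \mu Bk^\nu/(2\sigma),\\
\inf\sup\EE\|\xhat-\xstar\|^r&\asymp k^{-\nu\min\{r,q\}}&&\text{for } r>0,\ r\ne q.
\end{align*}
Here the constants may depend on $p,c,\sigma,\mu,L,B,r$, but not on $k$, $R$ or $d$.
\end{corollary}
For example, if $(3-c)p>5$ then $q>2$. The mean square error can then be of order $k^{-2\nu}$ even when the noise has infinite variance.

\section{Proof Outlines}\label{sec:outline}
The lemmas of this section are proved in Appendix~\ref{app:lemmas}, and the theorems in Appendix~\ref{app:thms}.

\subsection{Why Does Inverting the Filter Fail?}
Let $\Psi$ be the lower triangular $k\times k$ matrix with entries $\psi(t-i)$. Let $\pi_h\asymp(1+h)^{-c}$ be the coefficients of $(1-v)^{c-1}$. Since $(1-v)^c=(1-v)^{c-1}(1-v)$, every $H\in\RR^k$ satisfies
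\begin{equation}\label{eq:inverse}
(\Psi^{-1}H)_t=\sum_{i=1}^t\pi_{t-i}\big(H(i)-H(i-1)\big),\qquad H(0):=0.
\end{equation}
If all innovations before time $1$ were zero, the variables $(\Psi^{-1}z)_t/\pi_{t-1}=\theta+\eps_t/\pi_{t-1}$ would be independent with mean $\theta$. A median of means would then give logarithmic dependence on the confidence. The obstruction is therefore the unobserved past.

Measure the noise in units of $\sigma k^{-\nu}$. With probability about $R^{-p}T^{-p\nu}$, one innovation of age about $Tk$ raises all the observations by about $R$. Over the observed period, its effect has slope $R/T$ and curvature $R/T^2$. There are three unknowns: $\theta$, the size of the shock and its age. They can be recovered from level, slope and curvature only if the curvature is visible above the remaining noise, that is, if $T$ is below $\sqrt R$. Setting $T=\sqrt R$ suggests the probability $R^{-q}$.

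\subsection{Proof Technique}
\subsubsection{Lower Bound}
Let $K\ge4$ be a large constant, and put
\begin{equation}\label{eq:params}
s=\sigma k^{-\nu},\qquad \Delta=2Rs,\qquad T=\lceil K\sqrt R\rceil,\qquad N=Tk,\qquad M=\Delta/\psi(N).
\end{equation}
We pair a shock of level $a$ and lag $j$ under $\theta=\Delta$ with an older shock of level $a+\Delta$ under $\theta=0$. The older lag is chosen so that the slopes agree.
\begin{lemma}\label{lem:match}
For an integer $N\le j<2N$ and $a\in[\Delta,2\Delta]$, let $j'=\lfloor j(a+\Delta)/a\rfloor$. Then $j<j'<4N$, and $j\mapsto j'$ is injective for each $a$. For $0\le t\le k$,
$$\cE(t):=\Delta+a\frac{\psi(j+t)}{\psi(j)}-(a+\Delta)\frac{\psi(j'+t)}{\psi(j')}=\sum_{\ell\ge1}\cE_\ell\Big(\frac tk\Big)^\ell,\qquad|\cE_\ell|\le\frac{Cs}{K^2}4^{-\ell}.$$
\end{lemma}
The innovations $\eps_1,\dots,\eps_k$ can hide this remainder.
\begin{lemma}\label{lem:test}
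Let $\eps_{-j}$, $N\le j<4N$, be i.i.d.\ with law $(1-\rho)Q+\rho\Unif[M,15M]$, where $\rho\le1/N$. In each case below, for large enough $K$, the two error probabilities of any test between $\theta=0$ and $\theta=\Delta$ based on $z$ sum to at least $N\rho/C$.
\begin{enumerate}
\item[a)] We have $Q(\{0\})\ge2/3$, and the law of $(\eps_1,\dots,\eps_k)$ is a suitable mixture of product laws, each allowed by Assumption~\ref{as:noise}. Here $K$ depends only on $p$ and $c$.
\item[b)] We have $p=2$, and all innovations are i.i.d.\ with mean zero, variance $\sigma^2$, and a smooth positive density $f$ with $\int (f')^2/f\le I_0/\sigma^2$. Here $K$ depends only on $c$ and $I_0$.
\end{enumerate}
\end{lemma}

\subsubsection{Upper Bound}
We first estimate a vector $\theta\in\RR^d$ from $n$ consecutive values of $\theta+\eta_t$. Let $G$ be the integer given by Lemma~\ref{lem:ratio} below. Suppose $n\ge n_0:=5(G+4)$, and let $b=\lfloor n/n_0\rfloor$. Take five disjoint \emph{windows} of $(G+4)b$ consecutive times.

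In a window $[\tau-Gb,\tau+4b)$, let $Y_l$ be the mean of the observations at times in $[\tau+lb,\tau+(l+1)b)$, for $l=0,\dots,3$. Define
$$D_0=Y_0-\theta,\quad D_1=Y_0-Y_1,\quad D_2=Y_0-2Y_1+Y_2,\quad D_3=Y_0-3Y_1+3Y_2-Y_3.$$
The last three are observable. The innovation $\eps_{\tau-h}$, $h>0$, enters $D_j$ with coefficient $g_j(h)$, where
$$g_0(h)=\frac1b\sum_{t=0}^{b-1}\psi(h+t),\qquad g_{j+1}(h)=g_j(h)-g_j(h+b).$$
For $u>0$ and $j=0,1,2$, put $\phi_j(u)=g_{j+1}(b/u)/g_j(b/u)$.
\begin{lemma}\label{lem:ratio}
There is an integer $G\ge16$, depending only on $c$, such that for all $b\ge1$ and $j=0,1,2$, we have $\phi_j(0+)=0$ and $1/3\le\phi_j'\le4$ on $(0,1/G]$.
\end{lemma}
Let $\Phi=\phi_0\circ\phi_1^{-1}$ on $(0,\phi_1(1/G)]$, and continue it to $(0,\infty)$ with slope one. Then $\Phi(0+)=0$, and all slopes of $\Phi$ lie in $[1/12,12]$. The estimate from the window is $Y_0-\hat A$, where
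\begin{equation}\label{eq:Ahat}
\hat A=\begin{cases}\dfrac{D_1}{\Phi(\|D_2\|/\|D_1\|)}&\text{if } D_1\ne0\text{ and }\|D_2\|\ge\max\{\sigma b^{-\nu},\|D_3\|\},\\[2mm]0&\text{otherwise.}\end{cases}
\end{equation}
If the noise consisted of one large shock before the window, $\hat A$ would equal its contribution to $Y_0$ exactly. The comparison with $D_3$ guards against two moderate shocks whose curvatures cancel. Such a pair would otherwise be mistaken for one very large and very old shock.

For each of the five window estimates, find the smallest closed ball centered at it that contains at least three of them. Let $\hat\theta$ be the center of the smallest such ball, breaking ties by index.
\begin{lemma}\label{lem:mean}
Under Assumption~\ref{as:noise}, the error $\hat\theta-\theta$ is a function of the noise alone. For all $n\ge n_0$ and $R>0$,
$$\PP\big(\|\hat\theta-\theta\|>R\sigma n^{-\nu}\big)\le CR^{-q}.$$
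\end{lemma}
The algorithm of Theorem~\ref{thm:upper} holds the query point $x$ fixed during a batch, estimates $\theta=F(x)$ in this way, and moves to $x-(\mu/L^2)\hat\theta$. The batch sizes grow geometrically.

\section{Applications}\label{sec:app}
\subsection{SGD for Strongly Convex Optimization}
The operator \eqref{eq:family} is the gradient of $\mu x^2/2+\theta x$, so the lower bounds hold for one-dimensional quadratics. Consider finite-variance noise with $\delta=1/2$ and a fixed target accuracy $\epsilon\le B/2$. As $\alpha\to0$, reaching this accuracy with probability $1-\alpha$ takes order $\alpha^{-2}$ gradient evaluations for the best order-preserving method, and order $\alpha^{-16/9}$ for the best method overall. Under independent noise, polylogarithmically many suffice~\cite{GDG}.

\subsection{Gradient Play in Strongly Monotone Games}
The lower bounds hold in a game where one player has utility $-\mu x^2/2-\theta x$ and the others have decoupled quadratic utilities. Communication between players therefore cannot avoid them. Conversely, the exponent $q$ needs no communication. The players share a batch schedule, and each applies Lemma~\ref{lem:mean} to its own gradient observations. If the innovations of player $n$ have $p^{\text{th}}$ moments at most $\sigma_n^p$, then Lemma~\ref{lem:prob}d) bounds the stacked estimation error. Theorem~\ref{thm:upper} follows with $\sum_n\sigma_n$ in place of $\sigma$.

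\section{Conclusion \& Future Work}\label{sec:conc}
Under FARIMA noise, the best tail exponent for strongly monotone root finding is $p(1+\nu/2)$, and the best exponent for order-preserving methods is $p$. Several questions remain. For $p<2$, the lower bound in Theorem~\ref{thm:lower}a) uses innovations that are not identically distributed. We have not proved an upper bound matching Theorem~\ref{thm:lower}c). Finally, our estimator needs the exact value of $c$, and we do not know the best exponent when $c$ must be learned.

\appendices
\section{Proofs from Section~\ref{sec:outline}}\label{app:lemmas}
We use the filter estimates and probability inequalities collected in Appendix~\ref{app:aux}.

\subsection{Proof for Lemma~\ref{lem:match}}
The claims about $j'$ follow from $3/2\le(a+\Delta)/a\le2$ and $N\ge4$. The function $\psi$ is analytic in the right half-plane and $k<N$, so the Taylor series of $\cE$ converges to $\cE$ on $[0,k]$. Also $\cE(0)=0$. By \eqref{eq:psi}, for $h\ge1$,
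$$-\frac{\psi'(h)}{\psi(h)}=\frac{1-c}{h}+\mathcal{O}(h^{-2}),\qquad\frac{|\psi^{(\ell)}(h)|}{\ell!\,\psi(h)}\le2h^{-\ell}.$$
The choice of $j'$ gives $0\le(a+\Delta)/j'-a/j\le a/(jj')\le2\Delta/N^2$. Hence $|\cE_1|\le Ck\Delta/N^2\le C\Delta/T^2$. For $\ell\ge2$, using $T\ge4$,
$$|\cE_\ell|\le10\Delta T^{-\ell}\le160\Delta T^{-2}4^{-\ell}.$$
Since $\Delta/T^2\le2s/K^2$, the lemma follows.

\subsection{Proof for Lemma~\ref{lem:test}}
Write $\ov(P,P')=1-d_{\mathrm{TV}}(P,P')$ for the overlap of two laws. The error probabilities of any test sum to at least the overlap. The overlap of two mixtures with the same weights is at least the weighted average of the overlaps.

\emph{Pairing the shocks.} Mark a lag $j\in[N,4N)$ if $\eps_{-j}$ is drawn from the uniform component. Let $P_\theta$ be the law of $z$. Let $P_{\theta,j,a}$ be its conditional law given that $j$ is the only marked lag and that $\psi(j)\eps_{-j}=a$.

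By \eqref{eq:psi}, $\psi(N)/5\le\psi(j)\le\psi(N)$. Thus $a/\psi(j)\in[M,15M]$ for all $a\in[\Delta,3\Delta]$. With respect to counting measure times Lebesgue measure, such a pair $(j,a)$ has density
$$\frac{\rho(1-\rho)^{3N-1}}{14M\psi(j)}\ge\frac{\rho}{896\Delta},$$
where we used $(1-1/N)^N\ge1/4$. The map $(j,a)\mapsto(j',a+\Delta)$ is injective and preserves the reference measure. Therefore
$$\ov(P_\Delta,P_0)\ge\frac{\rho}{896\Delta}\sum_{j=N}^{2N-1}\int_\Delta^{2\Delta}\ov\big(P_{\Delta,j,a},P_{0,j',a+\Delta}\big)\,da.$$
It remains to show that the integrand is at least $1/6$.

Couple the innovations at times $i\le0$ under the two conditional laws as follows. Use one variable $\xi\sim Q$ as $\eps_{-j'}$ in the first law and as $\eps_{-j}$ in the second. Give the innovations at all times other than $-j$ and $-j'$ the same values in both. The contributions of $\theta$ and the past to $z_t$ then differ by
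$$\tilde\cE(t)=\cE(t)+\xi\big(\psi(j'+t)-\psi(j+t)\big),\qquad1\le t\le k.$$
The remaining contribution is $\Psi(\eps_1,\dots,\eps_k)^\top$, which is independent of the past.

\emph{Case a).} Let $\omega_1,\omega_2,\dots$ be i.i.d.\ uniform on $[-1,1]$. For a constant $K_1$, put
$$H(t)=\frac{s}{K_1}\sum_{\ell\ge1}2^{-\ell}\omega_\ell\Big(\frac tk\Big)^\ell,\qquad e=\Psi^{-1}H.$$
We have $H(0)=0$ and $|H(t)-H(t-1)|\le2s/(K_1k)$. So \eqref{eq:inverse} gives $|e_t|\le Csk^{-c}/K_1=C\sigma k^{1/p-1}/K_1$. Given $\omega$, let $\eps_1,\dots,\eps_k$ be independent, with
$$\eps_t=\begin{cases}e_t&\text{with probability }1-1/(2k),\\-(2k-1)e_t&\text{with probability }1/(2k).\end{cases}$$
Given $\omega$, these have mean zero and $p^{\text{th}}$ moment at most $3k^{p-1}|e_t|^p$. Fix $K_1$ so that this is at most $\sigma^p$.

With probability at least $1/2$, independently of $\omega$, every $\eps_t$ takes its first value. Their contribution to $z$ is then $H$. Adding $\cE$ to $H$ shifts $\omega_\ell$ by $K_12^\ell\cE_\ell/s$. By Lemma~\ref{lem:match}, the laws of $H$ and $H+\cE$ are at total variation distance at most
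$$\sum_{\ell\ge1}\frac{K_12^\ell|\cE_\ell|}{2s}\le\frac{CK_1}{K^2}\le\frac12$$
for large $K$. Since $\xi=0$ with probability at least $2/3$, the overlap is at least $\frac23\cdot\frac12\cdot\frac12=\frac16$.

\emph{Case b).} Chebyshev's inequality and $\rho\le1/4$ give $|\xi|\le2\sigma$ with probability at least $2/3$. On this event, with $\tilde\cE(0):=0$, the monotonicity of $\psi$ gives
$$\sum_{t=1}^k|\tilde\cE(t)-\tilde\cE(t-1)|\le\sum_{\ell\ge1}|\cE_\ell|+4|\xi|\psi(N)\le CsK^{c-1}.$$
We have $(\sum_{h<k}\pi_h^2)^{1/2}\le Ck^{1/2-c}=C\sigma/s$. So \eqref{eq:inverse} yields $\|\Psi^{-1}\tilde\cE\|\le C\sigma K^{c-1}$.

For a shift $v$, the Cauchy--Schwarz inequality gives
$$\int\big(\sqrt{f(x-v)}-\sqrt{f(x)}\big)^2dx\le \frac{I_0v^2}{4\sigma^2}.$$
Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. Hence, given the past, the two laws of $\Psi^{-1}z$ are at total variation distance at most $C\sqrt{I_0}K^{c-1}$. This is at most $1/2$ for large $K$, so the overlap is at least $1/3$.

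\subsection{Proof for Lemma~\ref{lem:ratio}}
For $0\le j\le3$,
$$g_j(h)=\frac1b\sum_{t=0}^{b-1}\int_{[0,b]^j}(-1)^j\psi^{(j)}(h+t+v_1+\dots+v_j)\,dv.$$
All arguments of $\psi^{(j)}$ lie in $[h,h+4b]$. Put $u=b/h\le1$. Applying \eqref{eq:psi} to this formula and to its derivative gives, uniformly in $b$,
$$g_j(h)=\frac{(1-c)_j}{\Gamma(c)}h^{c-1}u^j(1+\mathcal{O}(u)),\qquad-g_j'(h)=\frac{(1-c)_{j+1}}{\Gamma(c)}h^{c-2}u^j(1+\mathcal{O}(u)).$$
Thus, for small $u$, we have $\phi_j(u)=(j+1-c)u(1+\mathcal{O}(u))$ and
$$\frac{u\phi_j'(u)}{\phi_j(u)}=h\left(\frac{g_j'(h)}{g_j(h)}-\frac{g_{j+1}'(h)}{g_{j+1}(h)}\right)=1+\mathcal{O}(u).$$
So $\phi_j'(u)=j+1-c+\mathcal{O}(u)$. Since $1/2<j+1-c<3$ for $j=0,1,2$, any large $G$ works.

\subsection{Proof for Lemma~\ref{lem:mean}}
Adding a vector to all observations adds it to $\hat\theta$, which proves the first claim. Rescale so that $\sigma b^{-\nu}=1$. Since $b\asymp n$, it suffices to prove $\PP(\|\hat\theta-\theta\|>CR)\le CR^{-q}$ for each $R\ge1$.

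\emph{Step 1: Decomposition.} Fix a window. Call a time $i$ \emph{remote} if $i<\tau-Gb$. For remote $i$, put
$$A_i=g_0(\tau-i)\eps_i,\qquad u_i=\frac{b}{\tau-i}<\frac1G,\qquad w_i=\max\{1,u_i\sqrt R\}\le\sqrt R.$$
By Lemma~\ref{lem:ratio}, $u_i/3\le\phi_j(u_i)\le4u_i\le1/4$. Let $\gamma_0=1$ and $\gamma_{j+1}=\gamma_j\phi_j$. Then
$$D_j=\Lambda_j+\sum_{i\text{ remote}}\gamma_j(u_i)A_i,$$
where $\Lambda_j$ is a linear combination of the innovations inside the window. Put $\Lambda=\sum_{j=0}^3\|\Lambda_j\|$. The five variables $\Lambda$ of the five windows are independent. Lemmas~\ref{lem:filter}b) and~\ref{lem:prob}a) give $\EE\Lambda^p\le C$.

Since $g_0(h)\le Ch^{c-1}$ and $p(1-c)=1+p\nu$, for every $v>0$,
\begin{equation}\label{eq:mass}
\sum_{i:\,u_i\le v}\EE\|A_i\|^p\le C\sigma^p\sum_{h\ge\max\{b,\,b/v\}}h^{-1-p\nu}\le C\min\{1,v\}^{p\nu}.
\end{equation}
Grouping the indices with $2^l\le w_i<2^{l+1}$, and using $\nu<1$, we get
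$$\sum_iw_i^{-p}\,\EE\|A_i\|^p\le C\sum_{l\ge0}2^{-lp}\big(2^{l+1}/\sqrt R\big)^{p\nu}\le CR^{-p\nu/2}.$$
Suppose that, for each remote $i$, a variable $X_i\ge0$ is independent of $\eps_i$ and has $\EE X_i^p\le C$. The union bound and Markov's inequality then give
\begin{equation}\label{eq:key}
\PP\big(\|A_i\|X_i\ge Rw_i\text{ for some remote }i\big)\le CR^{-p-p\nu/2}=CR^{-q}.
\end{equation}

\emph{Step 2: Removing one shock.} For remote $i$, let
$$Z_i=1+\sum_{j=0}^3\|D_j-\gamma_j(u_i)A_i\|.$$
This is independent of $\eps_i$, and $\EE Z_i^p\le C$ by \eqref{eq:mass} and Lemma~\ref{lem:prob}a).

We need a second variable of this kind to control cancellations. For remote $l\ne i$, put
$$a_{1l}=\gamma_1(u_l)\big(\phi_1(u_l)-\phi_1(u_i)\big),\qquad a_{2l}=\gamma_2(u_l)\big(\phi_2(u_l)-\phi_2(u_i)\big),\qquad a_{0l}=a_{1l}^2/a_{2l}.$$
Lemma~\ref{lem:ratio} gives $|a_{1l}|\asymp u_l|u_l-u_i|$ and $|a_{2l}|\asymp u_l^2|u_l-u_i|$. So all three coefficients are bounded by $C$. Let
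$$S_j=\sum_{l\ne i}a_{jl}A_l\quad(j=0,1,2),\qquad V=\|S_1\|^2-\langle S_0,S_2\rangle.$$
The terms $\|A_l\|^2$ cancel in $V$, because $a_{1l}^2=a_{0l}a_{2l}$. Hence $\EE|V|^p\le C$, by Lemma~\ref{lem:prob}b) for finite partial sums and then Fatou's lemma. Define
$$\Xi_i=|V|+\|S_0\|(2+\Lambda).$$
This is independent of $\eps_i$. Since $S_0$ and $\Lambda$ are independent, $\EE\Xi_i^p\le C$.

By construction, $D_2-\phi_1(u_i)D_1$ is within $\Lambda$ of $S_1$, and $D_3-\phi_2(u_i)D_2$ is within $\Lambda$ of $S_2$. Suppose the test in \eqref{eq:Ahat} is passed, so that $W:=\|D_2\|\ge\max\{1,\|D_3\|\}$. Then $\|S_2\|\le2W+\Lambda$, and so $\|S_1\|^2\le W\Xi_i$. Therefore
\begin{equation}\label{eq:cancel}
\|D_2-\phi_1(u_i)D_1\|^2\le2\Lambda^2+2W\Xi_i\le2W(\Lambda^2+\Xi_i).
\end{equation}

\emph{Step 3: A good event.} By \eqref{eq:key}, Lemma~\ref{lem:prob}c) and $q<3p/2$, the following hold in all five windows outside an event of probability $CR^{-q}$:
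\begin{gather}
100\|A_i\|Z_i<Rw_i\quad\text{and}\quad\|A_i\|\Xi_i<Rw_i\qquad\text{for all remote }i,\label{eq:good1}\\
\|D_j-\Lambda_j\|\le14\max\Big\{\sqrt R,\ \sup_i\gamma_j(u_i)\|A_i\|\Big\}\qquad\text{for }j=0,1.\label{eq:good2}
\end{gather}
Call a window \emph{disturbed} if $\Lambda\ge\sqrt R$, or if it has a \emph{witness}, meaning a remote $i$ with $\|A_i\|\ge R/w_i$ and $\Lambda\ge w_i$. We claim that the probability of three or more disturbed windows is at most $CR^{-q}$.

By independence, three windows have $\Lambda\ge\sqrt R$ with probability at most $CR^{-3p/2}$. Otherwise, some of the three disturbed windows have witnesses. Choose one witness for each such window, and keep the one with the smallest $w_i$. All three windows then have $\Lambda\ge w_i$, and at least two of them do not contain the time $i$.

Let $X_i$ be the sum of the products $\Lambda\Lambda'$ over all pairs of distinct windows that do not contain $i$. It is independent of $\eps_i$ and has $\EE X_i^p\le C$. In the situation above, $\|A_i\|X_i\ge Rw_i$. Applying \eqref{eq:key} to each of the five windows proves the claim.

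\emph{Step 4: Undisturbed windows are accurate.} Assume \eqref{eq:good1} and \eqref{eq:good2}, and consider an undisturbed window. We show that its error $D_0-\hat A$ has norm at most $CR$.

\emph{Case 1: Some remote $i$ has $\|A_i\|\ge R$.} Write $u=u_i$ and $\gamma_j=\gamma_j(u)$. By \eqref{eq:good1}, $1\le Z_i<w_i/100$. Hence $w_i=u\sqrt R$ and $Z_i\le w_i^2/100=u^2R/100$. So $\chi=Z_i/(u^2\|A_i\|)$ satisfies $\chi\|A_i\|\le R/100$ and $\chi\le1/100$. Since $\gamma_1\ge\gamma_2\ge u^2/9$,
$$\|D_j-\gamma_jA_i\|\le Z_i\le9\chi\gamma_j\|A_i\|,\qquad j=1,2.$$
In particular $D_1\ne0$, and
$$\|D_2\|\ge0.9\gamma_2\|A_i\|\ge Z_i\ge1,\qquad\|D_3\|\le\gamma_3\|A_i\|+Z_i\le0.34\gamma_2\|A_i\|.$$
So the test is passed. The ratio $\|D_2\|/\|D_1\|$ equals $\phi_1(u)(1+\mathcal{O}(\chi))$ and is at least $\phi_1(u)/2$. The value of $\Phi$ at this ratio is therefore $\phi_0(u)+\mathcal{O}(\chi u)$, and is at least $u/C$. As $\gamma_1=\phi_0(u)$, we obtain $\|\hat A-A_i\|\le C\chi\|A_i\|\le CR$. Finally, $\|D_0-A_i\|\le Z_i\le R$.

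\emph{Case 2: Every remote $i$ has $\|A_i\|<R$.} Then \eqref{eq:good2} and $\Lambda<\sqrt R$ give $\|D_0\|\le15R$. If the test fails, we are done. Otherwise let $y=\|D_1\|$ and $W=\|D_2\|\ge1$. Since $\|\hat A\|\le12y^2/W$, it suffices to rule out
$$y^2\ge120^2RW.$$
Suppose this inequality holds. Then $\|D_1-\Lambda_1\|\ge y/2>14\sqrt R$. By \eqref{eq:good2}, some remote $i$ has $\gamma_1(u_i)\|A_i\|\ge y/30$, so
$$u_i\|A_i\|\ge y/120\ge\sqrt R.$$
Since $\|A_i\|<R$, we get $u_i>y/(120R)\ge R^{-1/2}$. Hence $w_i=u_i\sqrt R$ and $\|A_i\|\ge R/w_i$. The window is undisturbed, so $\Lambda<w_i$.

Moreover, $u_iy\ge y^2/(120R)\ge120W$. Thus
$$\|D_2-\phi_1(u_i)D_1\|^2\ge(u_iy/3-W)^2\ge u_i^2y^2/16\ge900\,w_i^2W.$$
By \eqref{eq:cancel}, $\Lambda^2+\Xi_i\ge450w_i^2$, and so $\Xi_i\ge w_i^2$. This gives $\|A_i\|\Xi_i\ge Rw_i$, contradicting \eqref{eq:good1}.

\emph{Step 5: Combining the windows.} With probability at least $1-CR^{-q}$, three window estimates are within $C'R$ of $\theta$, for a constant $C'$. The selected ball then has radius at most $2C'R$. It contains three of the five estimates, and hence an accurate one. So $\|\hat\theta-\theta\|\le3C'R$.

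\section{Proofs for the Theorems}\label{app:thms}
In the lower bounds, the roots for $\theta=0$ and $\theta=\Delta=2R\sigma k^{-\nu}$ are $\Delta/\mu$ apart. Choosing the root nearer to $\xhat$ defines a test, which errs only if $|\xhat-\xstar|\ge R\sigma/(\mu k^\nu)$.

\subsection{Proof for Theorem~\ref{thm:lower}}
Use the parameters \eqref{eq:params}. By \eqref{eq:psi} and $\Gamma(c)>1$,
\begin{equation}\label{eq:M}
M\asymp\sigma RT^{1-c}k^{1/p},\qquad M\ge2\sigma N^{1/p},\qquad N(\sigma/M)^p\asymp R^{-p}T^{-p\nu}\asymp R^{-q}.
\end{equation}

For a), let $\rho=\frac12(\sigma/(15M))^p\le1/N$. Give $\eps_{-j}$, $N\le j<4N$, the law
$$(1-2\rho)\delta_0+\rho\Unif[M,15M]+\rho\Unif[-15M,-M],$$
where $\delta_0$ is the point mass at zero. Set the other past innovations to zero. This law is centered, has $p^{\text{th}}$ moment at most $\sigma^p$, and has $Q(\{0\})\ge2/3$. By Lemma~\ref{lem:test}a), the average of $P_k(R)$ over $\theta\in\{0,\Delta\}$ and over the mixture is at least $N\rho/C\ge R^{-q}/C$. Some $\theta$ and some product law in the mixture reach this average.

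For b), let $\rho'=\sigma^2/(2M^2)$, and let $f$ be the density of
$$(1-\rho')\,\mathcal{N}\Big(0,\frac{\sigma^2}{2(1-\rho')}\Big)+\rho'\,\mathcal{N}(0,M^2).$$
Its variance is $\sigma^2$. Fisher information is convex in the density, so we may take $I_0=2$, whatever the value of $K$. Any density $f$ has the decomposition required in Lemma~\ref{lem:test} with
\begin{equation}\label{eq:rho}
\rho=\min\Big\{\frac1N,\ 14M\inf_{[M,15M]}f\Big\}.
\end{equation}
Here $\rho\ge(\sigma/M)^2/C$. Lemma~\ref{lem:test}b) and \eqref{eq:M} give the claim.

For c), let all constants depend on $m$ as well. The Student density has finite Fisher information, and \eqref{eq:rho} gives $\rho\ge(\sigma/M)^m/C$. By Lemma~\ref{lem:test}b), $P_k(R)$ is at least a constant multiple of
$$N(\sigma/M)^m\asymp k^{1-m/2}R^{-m}T^{1-m(1-c)}\asymp k^{1-m/2}R^{-((3-c)m-1)/2}.$$

\subsection{Proof for Theorem~\ref{thm:order}}
Here let $N$ be the power of two with $2k\le N<4k$. Put $M=\Delta/\psi(2N)$ in case a), and $M=\Delta/\psi(N)$ in case b). Then $2\sigma k^{1/p}\le M\le CR\sigma k^{1/p}$. Let each innovation equal $\pm M$ with probability $\rho=\frac12(\sigma/M)^p\le1/(4k)$ each, and zero otherwise.

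Consider the $k$ innovations $\eps_{-j}$ with $N\le j<N+k$, and let $\eta^\circ$ be the noise with these removed. With probability at least $1/2$ they all vanish. With probability at least $k\rho/2$, one equals $M$ and the others vanish. Both events are independent of $\eta^\circ$. On the second event, $N\le j+t<2N$ for all $1\le t\le k$. So $\eta_t\ge\Delta+\eta_t^\circ$ in case a), and $\eta_t=\Delta+\eta^\circ_t$ in case b).

Let $\varpi$ be the probability that the output on the input $z=\Delta+\eta^\circ$ is at most $-\Delta/(2\mu)$. For $\theta=\Delta$, the first event gives $P_k(R)\ge(1-\varpi)/2$. For $\theta=0$, the second event gives $P_k(R)\ge\varpi k\rho/2$, using order preservation in case a). One of these two bounds is at least $k\rho/4\ge R^{-p}/C$.

\subsection{Proof for Theorem~\ref{thm:upper}}
Let $\zeta=\mu/L^2$ and $\lambda=1-1/(2\kappa^2)$. The map $x\mapsto x-\zeta F(x)$ fixes $\xstar$ and has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}\le\lambda$ \cite[Lemma~1]{CYOB}. Let $J$ be the number of integers $l\ge0$ with $(1-\lambda)\lambda^lk\ge n_0$. Then $\lambda^J\le2n_0\kappa^2/k$.

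Starting from $x_0$, run batches of sizes $k_l=\lfloor(1-\lambda)\lambda^lk\rfloor$ in the order $l=J-1,\dots,0$. They use at most $k$ queries in total. In each batch, query the current point $x$ throughout, compute $\hat\theta$, and replace $x$ by $x-\zeta\hat\theta$. Output the last point.

Let $E_l=\hat\theta-F(x)$ be the error in batch $l$. The point $x$ is correlated with the noise in that batch, but $E_l$ is a function of that noise alone. So Lemma~\ref{lem:mean} bounds the tail of $E_l$. By contraction,
$$\|\xhat-\xstar\|\le\lambda^J\|x_0-\xstar\|+\zeta\sum_{l<J}\lambda^l\|E_l\|.$$
Since $\nu<1/2$ and $\zeta/(1-\lambda)=2/\mu$,
$$\zeta\sum_{l<J}\lambda^l\sigma k_l^{-\nu}\le\frac{C\zeta\sigma}{((1-\lambda)k)^\nu}\sum_{l\ge0}\lambda^{l/2}\le\frac{C\kappa^{2\nu}\sigma}{\mu k^\nu}.$$
Lemma~\ref{lem:prob}d) now proves the first claim.

For the second claim, replace $\hat\theta$ by the batch mean. This algorithm is order-preserving because $\zeta\mu\le1$. For either filter, Lemmas~\ref{lem:filter}b) and~\ref{lem:prob}a) give $\EE\|E_l\|^p\le C\sigma^pk_l^{-p\nu}$. The inequalities of Minkowski and Markov complete the proof.

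\subsection{Proof for Corollary~\ref{cor}}
Let $R_{\max}=\mu Bk^\nu/(2\sigma)$. For $1\le R\le R_{\max}$, the roots in Theorem~\ref{thm:lower}a) have norm at most $B$, which gives the lower bound on $P_k(R)$. The choices $R=1$ and $R=R_{\max}$ give moment lower bounds of orders $k^{-r\nu}$ and $k^{-q\nu}$.

For the upper bounds, apply Theorem~\ref{thm:upper} with $x_0=0$, and project the output onto the ball of radius $B$. For large $k$, the term $C\kappa^2B/k$ is at most $\sigma/(4\mu k^\nu)$. Hence $P_k(R)=\mathcal{O}(R^{-q})$ for all $R\ge1$. The error is at most $2B$, and integrating its tail gives the moment bounds.

\section{Auxiliary Lemmas}\label{app:aux}
Write $(x)_\ell=x(x+1)\cdots(x+\ell-1)$, with $(x)_0=1$.
\begin{lemma}\label{lem:filter}
\begin{enumerate}
\item[a)] For $h>0$ and integers $\ell\ge0$,
\begin{equation}\label{eq:psi}
\frac{(1-c)_\ell}{\Gamma(c)}(h+c)^{c-1-\ell}\le(-1)^\ell\psi^{(\ell)}(h)\le\frac{(1-c)_\ell}{\Gamma(c)}h^{c-1-\ell}.
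\end{equation}
\item[b)] If $n^{-1}\sum_{t=\tau}^{\tau+n-1}\eta_t=\sum_ia_i\eps_i$, then $\sum_ia_i^p\le Cn^{-p\nu}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Euler's beta integral gives
$$\psi(h)=\frac{1}{\Gamma(c)\Gamma(1-c)}\int_0^\infty e^{-hv}(e^v-1)^{-c}\,dv.$$
Differentiate, and use $v\le e^v-1\le ve^v$ to obtain a). Since $\psi$ is decreasing, $a_i\le n^{-1}\sum_{h<n}\psi(h)\le Cn^{c-1}$ for all $i$. Also $a_i\le\psi(\tau-i)$ for $i<\tau$, and $a_i=0$ for $i\ge\tau+n$. Summing, with $p(1-c)=1+p\nu$, gives b).
\end{proof}

The next inequalities are standard. We include short derivations in the forms used above.
\begin{lemma}\label{lem:prob}
In a)--c), let $X_i$ be independent centered vectors in $\RR^d$ with $v=\sum_i\EE\|X_i\|^p<\infty$, and let $S=\sum_iX_i$.
\begin{enumerate}
\item[a)] $\EE\|S\|^p\le2v$. This also holds for martingale differences.
\item[b)] For finitely many $X_i$ and coefficients $|a_{il}|\le1$, we have $\EE|\sum_{i\ne l}a_{il}\langle X_i,X_l\rangle|^p\le16v^2$.
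\item[c)] For $x>0$, we have $\PP(\|S\|>14\max\{x,\sup_i\|X_i\|\})\le Cv^3x^{-3p}$.
\item[d)] Let $U_l\ge0$ be arbitrary random variables with $\PP(U_l>a_lx)\le x^{-q}$ for all $x>0$. Then $\PP(\sum_lU_l>\frac{q}{q-1}x\sum_la_l)\le x^{-q}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part a) is the von Bahr--Esseen inequality~\cite{vBE}. In Euclidean space it follows by induction from
$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2\|y\|^p.$$
For b), write the sum as $\sum_i\langle X_i,\sum_{l<i}(a_{il}+a_{li})X_l\rangle$ and apply a) twice.

For c), we may assume $x^p\ge v$. We use Pinelis's inequality \cite[Theorem~3.4]{Pinelis}. For independent centered vectors in a Hilbert space, with norms at most $a$ and second moments summing to at most $V$, it states that their sum has norm at least $r$ with probability at most $2(eV/(ra))^{r/a}$.

For $y\ge x$, let $X_i'=X_i\mathbf{1}\{\|X_i\|\le y\}$. Then $\sum_i\|\EE X_i'\|\le vy^{1-p}\le y$. Apply the inequality to $X_i'-\EE X_i'$ with $a=2y$, $V=vy^{2-p}$ and $r=6y$. This gives
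$$\PP\Big(\|S\|>7y,\ \sup_i\|X_i\|\le y\Big)\le Cv^3y^{-3p}.$$
Summing over $y=2^lx$, $l\ge0$, proves c).

For d), integrating the tail shows that $\EE[U_l\mathbf{1}_E]\le\frac{q}{q-1}a_l\PP(E)^{1-1/q}$ for every event $E$. Take $E$ to be the event in d), and sum over $l$. This gives $x\PP(E)\le\PP(E)^{1-1/q}$.
\end{proof}

\end{document}
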